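\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dK}{d_{\mathsf{K}}}

\title{A short proof of Berry--Esseen bounds for multivariate martingales over hyper-rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Berry--Esseen bounds of Wu, Le, Kuchibhotla and Rinaldo for martingales in $\R^d$ with deterministic terminal quadratic variation. One telescoping sum yields all three of their theorems for this setting, with no Stein equation and no auxiliary Gaussian martingale. It also removes a logarithm in $n$ from one theorem and a hypothesis from another. Their application to Markov chains follows by stopping the same sum.
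\end{abstract}

\section{Introduction}

This note simplifies the proof of the main results of Wu, Le, Kuchibhotla and Rinaldo \cite{WLKR}. Let $X_1,\dots,X_n$ be square-integrable martingale differences in $\R^d$ for a filtration $\{\F_k\}_{0\le k\le n}$, and write
\[
S_k=X_1+\dots+X_k,\qquad V_k=\E[X_kX_k^\top\mid\F_{k-1}].
\]
Except in Section~\ref{sec:markov}, the matrices $V_k$ may be random but their sum may not.

\begin{assumption}\label{as:fixed}
There is a deterministic positive definite matrix $\Sigma_n$ with $\sum_{k=1}^nV_k=n\Sigma_n$ almost surely.
\end{assumption}

The quantity to be estimated is
\[
\rho_n=\dK\big(S_n/\sqrt n,\ \N(0,\Sigma_n)\big),\qquad\text{where}\quad
\dK(U,U')=\sup_{A\in\mathscr H_d}|\Prob(U\in A)-\Prob(U'\in A)|
\]
and $\mathscr H_d$ is the class of hyper-rectangles $\prod_{j=1}^d[a_j,b_j]$, the empty set included.

For $d=1$, with constant conditional variances and bounded third moments, Grams \cite{Grams} obtained the rate $n^{-1/4}$ and Bolthausen \cite{Bolthausen} showed that it is sharp. The role of Assumption~\ref{as:fixed} is also classical: it makes the variance that remains after step $k$ known before that step is taken. See \cite{Dvoretzky,Bolthausen,Rollin}.

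In high dimensions, Kojevnikov and Song \cite{KS} proved an $n^{-1/4}$ bound for deterministic $V_k$ by Lindeberg's method. Under Assumption~\ref{as:fixed}, Rubtsov et al.\ \cite{Rubtsov} used Stein's method to reach this rate up to a logarithm, and \cite{WLKR} proved three theorems under different third moment conditions. Su and Sun \cite{SuSun} have since found optimal rates, without eigenvalue conditions, by a far longer argument. Their work improves the dimension dependence of the $n^{-1/8}$ bounds below. Under third moments its rates are $n^{-1/6}$ at best, so it does not contain the $n^{-1/4}$ bounds. Convex sets are treated by Wu \cite{Wu}.

The paper \cite{WLKR} has two separate proofs. Theorem~2.5 there extends the argument of \cite{KS}, swapping each $X_k$ for a conditionally Gaussian vector. The third moment of the maximum norm of that vector can exceed that of $X_k$ by a factor $(\log d)^{3/2}$, which is too much for Theorems~2.2 and~2.3 there. Those two are proved by combining the swap with Ornstein--Uhlenbeck smoothing, a conditional Stein equation at every step, and an integral estimate for its solution. Both proofs import a smoothing inequality and a derivative bound.

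We keep the classical plan of smoothing and telescoping, but never create a Gaussian increment. Each $X_k$ is turned on gradually while the remaining covariance is turned down. The heat equation cancels the second-order terms, and the error involves $X_k$ alone. The rate $n^{-1/4}$ then comes from
\begin{equation}\label{eq:integral}
\int_0^\infty(\varepsilon^2+s)^{-3/2}\,ds=\frac2\varepsilon .
\end{equation}
The argument for all three theorems takes about a page (Appendix~\ref{app:main}). It uses three known facts about Gaussian measures, each of which is proved in a few lines in Appendix~\ref{app:support}. In particular, the derivative bound is obtained from Cauchy's inequality without computing any derivative. The three theorems therefore depend on nothing beyond textbook material.

\medskip\noindent{\bf Notation.}
Put $L=\max\{1,\log d\}$ and $\E_k=\E[\,\cdot\mid\F_k]$. For a symmetric matrix $H$, we denote by $\lambda_{\min}(H)$ its least eigenvalue, by $d_{\min}(H)$ and $d_{\max}(H)$ its extreme diagonal entries, and by $\|H\|$ its operator norm. The symbol $\lesssim$ hides universal constants only. The vectors $Z,Z'$ are standard Gaussian in $\R^d$, independent of each other and of everything else. For $A=\prod_j[a_j,b_j]$ and $r\in\R$, let $A^r=\prod_j[a_j-r,b_j+r]$, where an interval with reversed endpoints is empty.

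\section{Problem setting and results}

Write $\sigma^2=d_{\min}(\Sigma_n)$. Each theorem below has the same number as its counterpart in \cite{WLKR}. The comparisons between them use only
\begin{equation}\label{eq:compare}
\frac1{\sigma^2}\le\Lambda:=\frac1{\lambda_{\min}(\Sigma_n)}\cdot\frac{d_{\max}(\Sigma_n)}{d_{\min}(\Sigma_n)} .
\end{equation}

\subsection{Bounds for martingales with deterministic terminal quadratic variation}

We begin with the weakest moment hypothesis.

\begin{assumption}\label{as:third}
The average $\overline m=n^{-1}\sum_{k=1}^n\E\|X_k\|_\infty^3$ is finite.
\end{assumption}

\begin{theorem}\label{thm:plain}
Under Assumptions~\ref{as:fixed} and~\ref{as:third},
\[
\rho_n\lesssim\overline m^{1/4}\sigma^{-3/4}L^{9/8}n^{-1/8}.
\]
\end{theorem}

The statement in \cite{WLKR} has $\Lambda^{3/8}$ in place of $\sigma^{-3/4}$, so it follows by \eqref{eq:compare}. The rate improves when the third moment of each step is controlled by its least conditional variance.

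\begin{theorem}\label{thm:ratio}
Suppose that Assumption~\ref{as:fixed} holds and that, for a constant $M>0$ and every $k$,
\begin{equation}\label{eq:ratio}
\E_{k-1}\|X_k\|_\infty^3\le M\lambda_{\min}(V_k)\quad\text{almost surely}.
\end{equation}
Then
\begin{equation}\label{eq:quarter}
\rho_n\lesssim(M/\sigma)^{1/2}L^{5/4}n^{-1/4}.
\end{equation}
\end{theorem}

\begin{remark}
The bound in \cite{WLKR} is $\Delta L\log(1+\Delta^{-2})$, with $\Delta=M^{1/2}\Lambda^{1/4}L^{3/4}n^{-1/4}$. For a fixed martingale this expression tends to zero as $M\to\infty$, so it must be read for $\Delta\le1$, or with the logarithm bounded below by a constant. By \eqref{eq:compare}, the right side of \eqref{eq:quarter} is at most $\Delta L^{1/2}$. Theorem~\ref{thm:ratio} thus gives that bound under either reading, and saves both the logarithm and a factor $L^{1/2}$.
\end{remark}

The third theorem bounds the moments and the eigenvalues separately. It is not a special case of Theorem~\ref{thm:ratio}, because its moment hypothesis is unconditional.

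\begin{theorem}\label{thm:value}
Suppose that Assumption~\ref{as:fixed} holds and that $\E\|X_k\|_\infty^3\le(\gamma L)^{3/2}$ for every $k$. Then
\begin{equation}\label{eq:value1}
\rho_n\lesssim(\gamma/\sigma^2)^{3/8}L^{3/2}n^{-1/8}.
\end{equation}
If also $\lambda_{\min}(V_k)\ge\alpha>0$ almost surely for every $k$, then
\begin{equation}\label{eq:value2}
\rho_n\lesssim\frac{\gamma^{3/4}}{\sqrt{\alpha\sigma}}\,L^2n^{-1/4}.
\end{equation}
\end{theorem}

The three theorems are proved together in Appendix~\ref{app:main}. We add two comments.
\begin{itemize}
\item In \cite{WLKR}, Theorem~\ref{thm:value} has the further hypothesis $d_{\max}(V_k)\le\beta$, and $\gamma+\beta$ stands in place of $\gamma$. The constant $\beta$ controls the Gaussian increments there, and it disappears with them.
\item The two devices of Appendix~\ref{app:main} are not new. The interpolation is the Slepian--Stein path, familiar from \cite{CCK}, applied to a single increment. A conditional version with an independent copy occurs in \cite{SuSun}. The telescoping sum is Lindeberg's, and it is written in a similar form in \cite{Wu}. The point here is that the two together suffice, and that keeping the integral along the path makes the errors add up to \eqref{eq:integral}, the last step included.
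\end{itemize}

\subsection{Application to martingales generated from Markov chains}\label{sec:markov}

Assumption~\ref{as:fixed} can be removed by the stopping construction of \cite{Dvoretzky,BO,CMU}, which is also the route taken in \cite{WLKR}. Condition \eqref{eq:ratio} survives stopping, so no new estimate is needed. The proof is in Appendix~\ref{app:markov}.

\begin{theorem}\label{thm:markov}
Suppose that \eqref{eq:ratio} holds. Let $\Sigma$ be a covariance matrix with unit diagonal, let $\kappa>0$, and put $q=\Prob(\|n^{-1}\sum_kV_k-\Sigma\|>\kappa)$. Then
\[
\dK\big(S_n/\sqrt n,\ \N(0,\Sigma)\big)\lesssim M^{1/2}L^{5/4}n^{-1/4}+\sqrt{\kappa L\log(2nd)}+q+\frac1n .
\]
\end{theorem}

In \cite[Theorem~2.6]{WLKR}, $X_k=f(s_{k-1},s_k)$ for a Markov chain $\{s_k\}$, and $\Sigma$ is the stationary covariance. The hypotheses there give $V_k\succeq\alpha I$ and $\E_{k-1}\|X_k\|_\infty^3\le(\gamma L)^{3/2}$ from every state. Hence \eqref{eq:ratio} holds with $M=(\gamma L)^{3/2}/\alpha$, and $M\ge1$ because $\alpha\le\Sigma_{11}=1\le\gamma L$. For any $\kappa$ with $q\le n^{-1/2}$ we obtain a bound of order
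\[
\gamma^{3/4}\alpha^{-1/2}L^2n^{-1/4}+\sqrt{\kappa L\log(2nd)} .
\]
The $\kappa$ of \cite{WLKR} is chosen to have this property, by means of a matrix Hoeffding inequality \cite{NSW}. With that choice, which we take over unchanged, their result follows.

\appendix

\section{Preliminary facts}

For $A\in\mathscr H_d$ and a positive definite matrix $C$, define
\[
u_C(x)=\Prob(x+C^{1/2}Z\in A).
\]
The following lemmas are known. They are proved in full in Appendix~\ref{app:support}.

\begin{lemma}[Derivative bound; cf.\ \cite{Bentkus,AHT,FK}]\label{lem:deriv}
If $C\succeq cI$ with $c>0$, then for all $x,h_1,h_2,h_3\in\R^d$,
\[
|\nabla^3u_C(x)[h_1,h_2,h_3]|\lesssim(L/c)^{3/2}\|h_1\|_\infty\|h_2\|_\infty\|h_3\|_\infty .
\]
\end{lemma}

\begin{lemma}[Anti-concentration; \cite{Nazarov}]\label{lem:anti}
Let $G\sim\N(0,H)$ with $d_{\min}(H)>0$. For all $s\in\R$ and $r>0$,
\[
\Prob(G\in A^{s+r}\setminus A^s)\lesssim r\sqrt{L/d_{\min}(H)} .
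\]
\end{lemma}

\begin{lemma}[Smoothing; cf.\ \cite{BR,FK,KR}]\label{lem:smooth}
For the same $G$, any random vector $S$ and any $\varepsilon>0$,
\[
\dK(S,G)\lesssim\dK(S+\varepsilon Z,G+\varepsilon Z)+\frac{\varepsilon L}{\sqrt{d_{\min}(H)}} .
\]
\end{lemma}

\section{Proofs}

\subsection{Proof of Theorems~\ref{thm:plain}, \ref{thm:ratio} and~\ref{thm:value}}\label{app:main}

\paragraph{Step 1: One increment.}
Let $X$ be centered, with $\E\|X\|_\infty^3<\infty$ and covariance $V\succeq vI$, where $v\ge0$. Let $C\succeq cI$ with $c>0$. We claim that, for every $x$,
\begin{equation}\label{eq:step}
|\E u_C(x+X)-u_{C+V}(x)|\lesssim L^{3/2}\,\E\|X\|_\infty^3\int_0^1(c+tv)^{-3/2}\,dt .
\end{equation}

Put $f_t=u_{C+(1-t)V}$ and $g(t)=\E f_t(x+\sqrt t\,X)$, so that the left side is $|g(1)-g(0)|$. With $X'$ an independent copy of $X$, the heat equation reads
\[
\partial_tf_t=-\tfrac12\sum_{i,j}V_{ij}\partial_i\partial_jf_t=-\tfrac12\,\E\,\nabla^2f_t[X',X'] .
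\]
Since $c>0$, each derivative of $f_t$ is bounded uniformly in $t$. Hence $g$ is continuous on $[0,1]$, and on $(0,1)$
\[
2g'(t)=\E\Big[t^{-1/2}\nabla f_t(x+\sqrt t\,X)[X]\Big]-\E\Big[\nabla^2f_t(x+\sqrt t\,X)[X',X']\Big].
\]
Let $K_t\lesssim L^{3/2}(c+(1-t)v)^{-3/2}$ be the bound on $\nabla^3f_t$ from Lemma~\ref{lem:deriv}. Taylor's formula at $x$ gives
\begin{align*}
\big|t^{-1/2}\nabla f_t(x+\sqrt t\,X)[X]-t^{-1/2}\nabla f_t(x)[X]-\nabla^2f_t(x)[X,X]\big|&\le K_t\|X\|_\infty^3,\\
\big|\nabla^2f_t(x+\sqrt t\,X)[X',X']-\nabla^2f_t(x)[X',X']\big|&\le K_t\|X\|_\infty\|X'\|_\infty^2 .
\end{align*}
The term $\nabla f_t(x)[X]$ has mean zero, and the two quadratic terms at $x$ have equal means. Also $\E\|X\|_\infty\,\E\|X'\|_\infty^2\le\E\|X\|_\infty^3$ by Jensen's inequality. Thus $|g'(t)|\le K_t\,\E\|X\|_\infty^3$, and integration gives \eqref{eq:step}.

\paragraph{Step 2: Telescope.}
Fix $\varepsilon>0$, let $G\sim\N(0,n\Sigma_n)$, and set
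\[
P_{k+1}=n\Sigma_n-\sum_{j\le k}V_j,\qquad U_k=u_{P_{k+1}+\varepsilon^2I}(S_k),\qquad 0\le k\le n,
\]
with $S_0=0$. By Assumption~\ref{as:fixed}, $P_{k+1}\succeq0$ and $P_{n+1}=0$. Therefore
\[
U_0=\Prob(G+\varepsilon Z\in A),\qquad \E U_n=\Prob(S_n+\varepsilon Z\in A).
\]
For $k\ge1$, the quantities $S_{k-1}$, $V_k$ and $P_{k+1}$ are $\F_{k-1}$-measurable, and so are
\[
v_k=\lambda_{\min}(V_k),\qquad \ell_{k+1}=\lambda_{\min}(P_{k+1}),\qquad
w_k=\int_0^1(\varepsilon^2+\ell_{k+1}+tv_k)^{-3/2}\,dt .
\]
Apply \eqref{eq:step} to the conditional law of $X_k$ given $\F_{k-1}$, with $x=S_{k-1}$ and $C=P_{k+1}+\varepsilon^2I$. Since $P_{k+1}+V_k=P_k$, this gives
\[
|\E_{k-1}U_k-U_{k-1}|\lesssim L^{3/2}w_k\,\E_{k-1}\|X_k\|_\infty^3 .
\]
Take expectations and sum over $k$. The result is uniform in $A$, so Lemma~\ref{lem:smooth} yields
\begin{equation}\label{eq:master}
\rho_n=\dK(S_n,G)\lesssim L^{3/2}R+\frac{\varepsilon L}{\sigma\sqrt n},\qquad
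R=\E\sum_{k=1}^nw_k\,\E_{k-1}\|X_k\|_\infty^3 .
\end{equation}
It remains to bound $R$ and choose $\varepsilon$.

\paragraph{Proof of Theorem~\ref{thm:plain}.}
As $w_k\le\varepsilon^{-3}$, we have $R\le n\overline m\,\varepsilon^{-3}$. Take $\varepsilon^4=\overline m\,\sigma L^{1/2}n^{3/2}$ in \eqref{eq:master}. \qed

\paragraph{Proof of Theorem~\ref{thm:ratio}.}
The least eigenvalue is superadditive, so $0\le\ell_{k+1}\le\ell_{k+1}+v_k\le\ell_k$. The intervals $(\ell_{k+1},\ell_{k+1}+v_k)$ are therefore disjoint subsets of $(0,\infty)$. By \eqref{eq:integral},
\[
\sum_{k=1}^nv_kw_k=\sum_{k=1}^n\int_{\ell_{k+1}}^{\ell_{k+1}+v_k}(\varepsilon^2+s)^{-3/2}\,ds\le\frac2\varepsilon .
\]
Now \eqref{eq:ratio} gives $R\le2M/\varepsilon$. Take $\varepsilon^2=M\sigma\sqrt{Ln}$ in \eqref{eq:master}. \qed

\paragraph{Proof of Theorem~\ref{thm:value}.}
The bound \eqref{eq:value1} is Theorem~\ref{thm:plain} with $\overline m\le(\gamma L)^{3/2}$. If every $v_k\ge\alpha$, then $\ell_{k+1}\ge(n-k)\alpha$, so
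\[
w_k\le\int_{n-k}^{n-k+1}(\varepsilon^2+\alpha s)^{-3/2}\,ds .
\]
These bounds are deterministic, and by \eqref{eq:integral} their sum is at most $2/(\alpha\varepsilon)$. Hence $R\le2M/\varepsilon$ again, now with $M=(\gamma L)^{3/2}/\alpha$. The same choice of $\varepsilon$ gives \eqref{eq:quarter} for this $M$, which is \eqref{eq:value2}. \qed

\subsection{Proof of Theorem~\ref{thm:markov}}\label{app:markov}

\paragraph{Step 1: Stop the martingale.}
Let $H=n(\Sigma+\kappa I)$ and $\chi_k=\mathbf 1\{V_1+\dots+V_k\preceq H\}$. These indicators are predictable and nonincreasing in $k$. The martingale differences $\chi_kX_k$ have conditional covariances $\chi_kV_k$ and satisfy \eqref{eq:ratio}. The matrices $P_{k+1}=H-\sum_{j\le k}\chi_jV_j$ are positive semidefinite and $\F_{k-1}$-measurable.

Run the proof of Theorem~\ref{thm:ratio} with these objects. The only change is that $P_{n+1}$ need not vanish. Thus $\E U_n=\Prob(S^*+\varepsilon Z\in A)$ and $U_0=\Prob(G^*+\varepsilon Z\in A)$, where
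\[
S^*=\sum_{k=1}^n\chi_kX_k+P_{n+1}^{1/2}Z',\qquad G^*=G+\sqrt{n\kappa}\,Z',\qquad G\sim\N(0,n\Sigma).
\]
Since $d_{\min}(H)\ge n$, we obtain $\dK(S^*,G^*)\lesssim M^{1/2}L^{5/4}n^{-1/4}$.

\paragraph{Step 2: Remove the added vectors.}
Outside an event in $\F_n$ of probability $q$, every $\chi_k$ equals $1$ and $P_{n+1}\preceq2n\kappa I$. With $r=2\sqrt{n\kappa\log(2nd)}$, a union bound on Gaussian tails gives
\[
\Prob(\|S^*-S_n\|_\infty>r)\le q+1/n,\qquad \Prob(\|G^*-G\|_\infty>r)\le1/n .
\]
Put $\delta=\dK(S^*,G^*)+q+2/n$. Passing from $S_n$ to $S^*$, then to $G^*$ and then to $G$, we get
\[
\Prob(G\in A^{-2r})-\delta\le\Prob(S_n\in A)\le\Prob(G\in A^{2r})+\delta .
\]
Lemma~\ref{lem:anti} now gives $\dK(S_n,G)\lesssim\delta+r\sqrt{L/n}$, as required. \qed

\section{Proofs of the supporting lemmas}\label{app:support}

Let $\phi$ be the standard normal density. For standard normal variables $\xi,\xi_1,\dots,\xi_m$ with any joint law, we use the elementary bounds $\Prob(|\xi|>t)\le2e^{-t^2/2}$ and $\E\max_i|\xi_i|\le\sqrt{2\log(2m)}$.

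\subsection{Proof of Lemma~\ref{lem:deriv}}

We show that $u_C$ stays bounded near $\R^d$ in $\mathbb C^d$. An estimate of Cauchy type for translated rectangles also appears in \cite{Edgeworth}, and we claim no priority for this approach.

The function $u_C$ is an average of translates of $u_{cI}$, so after rescaling we may assume $C=I$. Then $u_I(z)=\prod_jp_j(z_j)$, where $p_j(\zeta)=\int_{a_j}^{b_j}\phi(s-\zeta)\,ds$ is entire. Fix real numbers $x,y$ with $|y|\le\tau:=1/(3\sqrt L)$, and put
\[
w=e^{iy\xi+y^2/2},\qquad B=\{x+\xi\in[a_j,b_j]\}.
\]
Since $\phi(\xi-iy)=\phi(\xi)w$ and $\E w=1$,
\[
p_j(x+iy)=\E[\mathbf 1_Bw]=\E\big[\mathbf 1_B+\mathbf 1_{B^c}(1-w)\big],
\qquad\text{so}\qquad |p_j(x+iy)|\le\E\max\{1,|1-w|\}.
\]
We always have $|1-w|\le3$. If $|\xi|\le\frac32\sqrt L$, the exponent of $w$ has modulus at most $\frac12+\frac1{18}<\log2$, and then $|1-w|\le1$. The opposite event has probability at most $2e^{-9L/8}\le2/d$. Hence $|p_j(x+iy)|\le1+4/d$, and
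\[
|u_I(z)|\le e^4\qquad\text{whenever }\|\operatorname{Im}z\|_\infty\le\tau .
\]
Now let $x\in\R^d$ and $\|h_i\|_\infty\le1$. The entire function $(\zeta_1,\zeta_2,\zeta_3)\mapsto u_I(x+\sum_i\zeta_ih_i)$ is bounded by $e^4$ when all $|\zeta_i|\le\tau/3$. By Cauchy's inequality, its mixed derivative at the origin satisfies
\[
|\nabla^3u_I(x)[h_1,h_2,h_3]|\le e^4(3/\tau)^3\lesssim L^{3/2}.
\]
The lemma follows by homogeneity. \qed

\subsection{Proof of Lemma~\ref{lem:anti}}

This is the integration by parts of Chernozhukov and Koike \cite[Theorem~1]{CK}, carried out along lines so that the maximum need not be smoothed.

Write $G=H^{1/2}Z$, and divide each of the $2d$ inequalities defining $A^s$ by the standard deviation of its coordinate. Then $\{G\in A^s\}=\{W(Z)\le0\}$, where
\[
W(z)=\max_{i\le2d}\big(\langle\theta_i,z\rangle-c_i\big),\qquad\|\theta_i\|_2=1 .
\]
Moreover, $G\in A^{s+r}$ implies $W(Z)\le\delta:=r/\sqrt{d_{\min}(H)}$. Choose a $C^1$ function $f:\R\to[0,2\delta]$ with $0\le f'\le1$ and $f'=1$ on $[0,\delta]$.

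On any line parallel to the $j$th axis, $W$ is convex and piecewise affine. So $f(W)\partial_jW$ is bounded, has only upward jumps, and has derivative $f'(W)(\partial_jW)^2$ between them. Integrating by parts against $\phi$ and discarding the jumps gives
\[
\E\big[f'(W)(\partial_jW)^2\big]\le\E\big[Z_jf(W)\,\partial_jW\big],
\]
with all functions evaluated at $Z$. Sum over $j$. Since $\nabla W$ is almost everywhere one of the unit vectors $\theta_i$,
\[
\Prob(0<W\le\delta)\le\E f'(W)\le\E\big[f(W)\langle Z,\nabla W\rangle\big]\le2\delta\,\E\max_i|\langle\theta_i,Z\rangle|\lesssim\delta\sqrt L .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

We follow the classical argument of \cite{BR}. Put $\mu(A)=\Prob(S\in A)-\Prob(G\in A)$. The two distances in the lemma are
\[
D=\sup_A|\mu(A)|\qquad\text{and}\qquad D_\varepsilon=\sup_A|\E\mu(A-\varepsilon Z)| .
\]
Let $r=4\varepsilon\,\E\|Z\|_\infty\lesssim\varepsilon\sqrt L$, so that $\Prob(\|\varepsilon Z\|_\infty>r)\le1/4$. If $\|z\|_\infty\le r$, then
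\[
A^{-2r}\subseteq A^{-r}-z\subseteq A\subseteq A^r-z\subseteq A^{2r}.
\]
For such $z$, Lemma~\ref{lem:anti} shows that $\mu(A)-\mu(A^r-z)$ and $\mu(A^{-r}-z)-\mu(A)$ are both at most a number $\eta\lesssim\varepsilon L/\sqrt{d_{\min}(H)}$ that does not depend on $A$ or $z$. For all other $z$, both are at most $2D$. Averaging over $z=\varepsilon Z$ gives $|\mu(A)|\le D_\varepsilon+\eta+D/2$. Taking the supremum over $A$, we conclude that $D\le2D_\varepsilon+2\eta$. \qed

\end{document}
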